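# A Short Proof That Shallow Monotone Formulas Are Hard to Learn from Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman, Lee and Servedio proved that, for every $\gamma<1/2$, polynomial-time Statistical Query algorithms cannot learn depth-4 monotone formulas of size $n^{o(1)}$ to accuracy $\frac12+2^{-(\log n)^\gamma}$ under the uniform distribution. We give a self-contained proof consisting of one explicit formula and two variance calculations. It also yields a stronger theorem: depth 3 suffices, and the advantage over $\frac12$ may be any prescribed function $n^{-o(1)}$. This range of advantages is best possible.

## 1 Introduction

**Motivation.** Under the uniform distribution, every monotone Boolean function is noticeably correlated with a constant or with a single variable [13]. It is natural to ask how much better an efficient learner can do when the target is a small, shallow monotone formula. Feldman, Lee and Servedio [10] showed that in the Statistical Query model it can do very little better. Their proof combines several substantial tools. The purpose of this paper is to obtain their theorem from first principles.

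**Statistical Query learning.** In the Statistical Query (SQ) model of Kearns [12], the learner sees the target $f:\{0,1\}^n\to\{0,1\}$ only through approximate averages. It submits a function $\phi:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and a tolerance $\tau$, and a valid oracle may reply with any number within $\tau$ of $\mathbf E_x[\phi(x,f(x))]$. Inputs $x$ are uniform throughout this paper. The *accuracy* of a hypothesis $h$ is $\Pr_x[h(x)=f(x)]$. To learn a class to a given accuracy, an algorithm must reach that accuracy with probability at least $2/3$, for every target in the class and every valid oracle. A polynomial-time algorithm makes at most $n^c$ queries, each of tolerance at least $n^{-c}$, for some constant $c$. We use no other restriction on the learner.

**Background on the lower bound.** The main theorem of [10] is the depth-4 bound quoted in the abstract (Theorem 5.11 there). Its proof has three stages.

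1. Parities are placed on the middle layer of a cube. The strong SQ-dimension [9] shows that the resulting functions are hard to learn to accuracy $1-1/(\log n)^{\Theta(1)}$, and the threshold formulas of [14] compute them in depth 3.
2. O'Donnell's hardness amplification [16] is turned into a reduction between SQ learning problems. This requires extracting weak hypotheses, smooth boosting, and an iterative simulation of one SQ oracle by another.
3. A combining function is built from tribes and a rebalanced Talagrand function, and is analyzed with the noise stability bounds of [15, 16].

**Our Results: Hardness at Depth 3 by a Direct Argument.** We show that for every $\epsilon=n^{-o(1)}$, depth-3 monotone formulas of size $n^{o(1)}$ cannot be SQ-learned to accuracy $\frac12+\epsilon$ in polynomial time. This contains both the depth-4 theorem of [10] and its high-accuracy depth-3 bound. The proof relies on no outside theorem.

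Two choices make it short. The first is to feed the combining function with *independent* random functions, where [10] uses copies of a single function. The labels of almost every pair of inputs are then exactly independent, so Chebyshev's inequality applies directly to the final formula. The second stage above disappears, as does the SQ-dimension. (The general reductions of that stage are of separate interest, and we do not reprove them.)

The second is to replace the middle layer by a gadget that is written down directly as an OR of very few monotone CNFs. Tribes alone suffices to amplify it, and the distributive law returns the result to depth 3.

**Relation to previous work.** Answering queries without regard to the target is the classical method for SQ lower bounds [3, 12]. Lemma 2.2 is the pairwise independence argument of Chen, Gollakota, Klivans and Meka [5, Appendix C], who credit Bogdanov, adapted to labels that need not be unbiased.

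Our gadget starts from an encoding of Daniely and Vardi [8], in which an index is represented by a row containing a single zero and a local predicate becomes a short OR of ANDs. They prove conditional hardness results, including one for general depth-3 circuits. We add clauses that reject rows with two zeros, following a convention from monotonicity testing [6] (see also [1]). Adding table entries modulo 2 is a standard way to get pairwise independence [4].

The use of tribes [2] to amplify hardness is due to O'Donnell [16], and the calculation in Section 4 is a form of the noise stability calculation for tribes. Dachman-Soled et al. [7] earlier analyzed combinations of truly random middle-layer functions directly.

Recently Foroughmand-Araabi and Goliaei [11] proved a superpolynomial SQ lower bound for learning monotone DNF to accuracy $0.99$. They too bound the variance of a query under a random target, but their construction is much more involved, using moment matching and the Poincaré–Miranda theorem. Their theorem has smaller depth and concerns high accuracy, so neither their statement nor ours contains the other.

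**Organization.** Section 2 gives a criterion for SQ hardness. Section 3 constructs the gadget and Section 4 amplifies it. Section 5 sets the parameters and proves the main theorem.

## 2 Statistical Queries and Pairwise Independence

We work with random Boolean functions, always drawn independently of the inputs. Only two of their features matter.

**Definition 2.1** *The* mean *of a random Boolean function $f$ is the function $\bar f(x)=\Pr_f[f(x)=1]$. Its* dependence *$\mathrm{dep}(f)$ is the fraction of ordered pairs of inputs $(x,y)$ for which the random bits $f(x)$ and $f(y)$ are not independent.*

Note that a constant bit is independent of every bit. Small dependence makes the learner's queries uninformative, and a mean close to $\frac12$ makes an uninformed guess inaccurate.

**Lemma 2.2** *Let $f$ be a random Boolean function with $\mathbf E_x|\bar f(x)-\frac12|\le\epsilon/2$, and let $0<\tau\le\epsilon/2$. Let $A$ be an algorithm making at most $q$ queries, each of tolerance at least $\tau$. Then for some target in the support of $f$ and some valid oracle, $A$ reaches accuracy $\frac12+\epsilon$ with probability at most $(q+1)\,\mathrm{dep}(f)/\tau^2$.*

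**Proof:** For a query $\phi$, let $V_\phi=\mathbf E_x[\phi(x,f(x))]$ be its true value and let $v_\phi=\mathbf E_f[V_\phi]$. Then
$$\mathbf{Var}_f[V_\phi]=\mathbf E_{x,y}\Big[\mathbf{Cov}_f\big(\phi(x,f(x)),\,\phi(y,f(y))\big)\Big]\le \mathrm{dep}(f),$$
because each covariance is at most 1 and vanishes when $f(x)$ and $f(y)$ are independent. Call $\phi$ *typical* for $f$ if $|V_\phi-v_\phi|<\tau$. By Chebyshev's inequality, a fixed $\phi$ fails to be typical with probability at most $\mathrm{dep}(f)/\tau^2$. We use the valid oracle that answers $v_\phi$ to typical queries and $V_\phi$ to all others.

Fix the coins of $A$, and consider the run in which every query $\phi$ is answered by $v_\phi$. (If this run would violate the bounds on $A$ or fail to halt, cut it off and output a constant.) Its queries and its hypothesis $h$ do not depend on $f$. Add one more query, $\psi(x,z)=\mathbf 1[h(x)=z]$. Its true value $V_\psi$ is the accuracy of $h$, and
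$$v_\psi\le\mathbf E_x\big[\max\{\bar f(x),1-\bar f(x)\}\big]\le\tfrac12+\tfrac\epsilon2 .$$

Except with probability $(q+1)\,\mathrm{dep}(f)/\tau^2$ over $f$, all these queries are typical. In that case the real run coincides with this one, and its accuracy is $V_\psi<v_\psi+\tau\le\frac12+\epsilon$. Averaging over the coins bounds the success probability for a random target, and hence for some fixed target. □

## 3 A Mildly Hard Monotone Formula of Depth 3

A monotone formula has AND and OR gates of unbounded fan-in and no negations. Its size is its number of leaves. We construct a random monotone formula whose value is a fair coin on a noticeable fraction of inputs and is fixed on the rest.

**Lemma 3.1** *Let $\ell,r\ge1$ be integers and let $M=2^r$. There is a random Boolean function $g$ on $\ell rM$ variables such that:*

1. *$g$ is always an OR of at most $2^{\ell}$ monotone CNFs, each of size at most $\ell rM^2$;*
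2. *$\bar g$ takes values in $\{0,\frac12,1\}$, and $\Pr_x[\bar g(x)=\frac12]\ge e^{-\ell}$;*
3. *$\mathrm{dep}(g)\le M^{-\ell}$.*

**Proof:** Form an array of clauses $C_{i,a}$, with rows $i\in[\ell]$ and columns $a\in[M]$. Each clause is the OR of its own $r$ variables, so the clauses are false independently, each with probability $1/M$. Give each clause an independent uniform *color* $\sigma_{i,a}\in\{0,1\}$, and define
$$g=\bigvee_{\substack{b\in\{0,1\}^\ell\\ b_1+\dots+b_\ell\text{ even}}}\ \bigwedge_{i=1}^{\ell}\Bigg(\bigwedge_{a<a'}(C_{i,a}\vee C_{i,a'})\ \wedge\bigwedge_{a:\ \sigma_{i,a}\ne b_i}C_{i,a}\Bigg).$$
The expression in large parentheses is a monotone CNF of size at most $2r\binom M2+rM=rM^2$. This proves (1).

That expression says that row $i$ has at most one false clause, and that this clause, if it exists, has color $b_i$. So there are three kinds of input.

- *Some row has two or more false clauses.* Then $g=0$ for every coloring.
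- *Every row has at most one false clause, and some row has none.* The bit $b_i$ of such a row is unconstrained and can be chosen to make the sum even. So $g=1$ for every coloring.
- *Every row $i$ has exactly one false clause $C_{i,a_i}$.* We call $(a_1,\dots,a_\ell)$ the *address* of the input. Here $g=1$ exactly when $\sigma_{1,a_1}+\dots+\sigma_{\ell,a_\ell}$ is even, so $\bar g=\frac12$.

A row has exactly one false clause with probability $(1-1/M)^{M-1}\ge1/e$. This proves (2).

If $x$ or $y$ has no address, then $g(x)$ or $g(y)$ is constant. If they have different addresses, then the sum for $y$ contains a color absent from the sum for $x$. In both cases $g(x)$ and $g(y)$ are independent. Finally, for $y$ to have the same address as a given $x$, some $\ell$ specified clauses must be false on $y$. This has probability $M^{-\ell}$, which proves (3). □

## 4 Hardness Amplification with Independent Copies

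We now take an OR of ANDs of independent copies of $g$. This moves the mean close to $\frac12$, while the dependence grows only by a union bound.

**Lemma 4.1** *Let $g$ be a random Boolean function whose mean takes values in $\{0,\frac12,1\}$, with $\lambda=\Pr_x[\bar g(x)=\frac12]>0$. For every integer $w\ge1$ there is a positive integer $T\le2(2/\lambda)^w$ with the following property. If the $g_{t,j}$ are independent copies of $g$ on disjoint blocks of variables $x^{t,j}$, then*
$$f(x)=\bigvee_{t=1}^T\bigwedge_{j=1}^w g_{t,j}(x^{t,j})$$
*satisfies $\mathrm{dep}(f)\le Tw\cdot\mathrm{dep}(g)$ and $\mathbf E_x|\bar f(x)-\frac12|\le2e^{-\lambda w/8}$.*

**Proof:** For all but a $Tw\cdot\mathrm{dep}(g)$ fraction of pairs $(x,y)$, the bits $g_{t,j}(x^{t,j})$ and $g_{t,j}(y^{t,j})$ are independent for every $(t,j)$. Since the copies are independent, all $2Tw$ bits are then mutually independent, and so $f(x)$ and $f(y)$ are independent. This proves the first bound, for any $T$.

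For the second, put $\delta=e^{-\lambda w/4}$ and $\mu=\mathbf E_x[\bar g(x)]$. The assumption on $\bar g$ gives
$$\lambda/2\le\mu\le1-\lambda/2,\qquad \mathbf E_x[\bar g(x)^2]=\mu-\lambda/4\le\mu(1-\lambda/4).$$
Let $T$ be the least integer with $(1-\mu^w)^T\le\frac12$. Then $T\le\lceil\mu^{-w}\rceil\le2\mu^{-w}\le2(2/\lambda)^w$. By minimality, $(1-\mu^w)^T$ is within $\mu^w\le\delta$ of $\frac12$.

Independence of the copies gives
$$1-\bar f(x)=\prod_{t=1}^T(1-Y_t),\qquad\text{where } Y_t=\prod_{j=1}^w\bar g(x^{t,j}).$$
For uniform $x$ the $Y_t$ are independent and identically distributed in $[0,1]$, with $\mathbf E[Y_t]=\mu^w$ and $\mathbf E[Y_t^2]\le\mu^w\delta$. In particular $1-\mathbf E_x[\bar f]=(1-\mu^w)^T$, so $|\mathbf E_x[\bar f]-\frac12|\le\delta$. Since $u^T-v^T\le T(u-v)$ for $0\le v\le u\le1$, we also have
$$\mathbf{Var}_x[\bar f]=\big(\mathbf E[(1-Y_1)^2]\big)^T-\big(\mathbf E[1-Y_1]^2\big)^T\le T\,\mathbf{Var}[Y_1]\le T\mu^w\delta\le2\delta .$$
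Hence $\mathbf E_x[(\bar f-\frac12)^2]\le2\delta+\delta^2\le4\delta$, and Cauchy–Schwarz gives $\mathbf E_x|\bar f-\frac12|\le2\sqrt\delta$. □

## 5 Hardness of Weak SQ Learning for Depth-3 Monotone Formulas

It remains to choose the parameters. The size of the gadget grows with $M$ roughly as $M^2$, while its dependence falls as $M^{-\ell}$. It is therefore enough to let $\ell$ tend to infinity slowly.

**Theorem 5.1** *Let $\epsilon=\epsilon(n)\in(0,\frac12]$ satisfy $\log(1/\epsilon)=o(\log n)$. There is a class $\mathcal C_n$ of depth-3 monotone formulas of size $n^{o(1)}$ over $\{0,1\}^n$ such that the following holds for every constant $c>0$. If an algorithm makes at most $n^c$ queries, each of tolerance at least $n^{-c}$, then for some target in $\mathcal C_n$ and some valid oracle it reaches accuracy $\frac12+\epsilon$ with probability at most $n^{-\omega(1)}$.*

**Proof:** Let $K=\ln n/\ln(4/\epsilon)$, which tends to infinity. For large $n$ set
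$$\ell=\big\lfloor\tfrac12\ln K\big\rfloor,\qquad r=\big\lceil(\log_2n)/\sqrt\ell\,\big\rceil,\qquad w=\big\lceil8e^\ell\ln(4/\epsilon)\big\rceil .$$
Then $\ell\to\infty$ and $M=2^r=n^{o(1)}$. Since $e^\ell\le\sqrt K$, we also have $\ell w=O\big(\frac{\ln K}{\sqrt K}\ln n\big)=o(\log n)$.

Take $g$ from Lemma 3.1, form $f$ as in Lemma 4.1, and let $\mathcal C_n$ be the support of $f$. As $\lambda\ge e^{-\ell}$, we have $T\le2(2e^\ell)^w=n^{o(1)}$. The function $f$ uses $Tw\ell rM=n^{o(1)}$ variables. We regard it as a function of $n$ variables that ignores the rest, which affects neither bound of Lemma 4.1.

By the distributive law, an AND of $w$ copies of $g$ is an OR of at most $2^{\ell w}$ monotone CNFs, each of size at most $w\ell rM^2$. Merging these ORs with the top gate of $f$ gives a depth-3 monotone formula of size at most
$$T\cdot2^{\ell w}\cdot w\ell rM^2=n^{o(1)}.$$

Lemmas 3.1 and 4.1 also give
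$$\mathbf E_x|\bar f(x)-\tfrac12|\le2e^{-\lambda w/8}\le\epsilon/2,\qquad \mathrm{dep}(f)\le TwM^{-\ell}\le n^{o(1)-\sqrt\ell}=n^{-\omega(1)}.$$
For large $n$ we have $n^{-c}\le\epsilon/2$, so Lemma 2.2 bounds the success probability by $(n^c+1)n^{2c}\,\mathrm{dep}(f)=n^{-\omega(1)}$. □

Taking $\epsilon=2^{-(\log n)^\gamma}$ gives the main theorem of [10], with a smaller depth and a wider range of $\gamma$.

**Corollary 5.2** *Fix $0<\gamma<1$. No polynomial-time SQ algorithm learns monotone formulas of size $n^{o(1)}$ and depth 3 to accuracy $\frac12+2^{-(\log n)^\gamma}$ under the uniform distribution. The same therefore holds for depth 4.*

We close with two remarks, neither of which is needed above.

**Remark 5.3** The advantage in Theorem 5.1 cannot be lowered to $n^{-c}$ for any fixed $c>0$. A monotone function of $s$ variables agrees with a constant or with one of its variables on a $\frac12+\Omega(1/s)$ fraction of inputs [13]. Testing all $n+2$ candidates with tolerance $\Theta(1/s)$ therefore learns monotone formulas of size $s=n^{o(1)}$ to accuracy $\frac12+\Omega(1/s)$.

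**Remark 5.4** The depth-4 theorem of [10] is stated for polynomial time, but the dimension bound behind it is $2^{\Omega((\log n)^{2-\beta})}$, where $2\gamma<\beta<1$. Lemmas 2.2 and 4.1 recover this rate when applied to middle-layer functions like those of [10].

Take an even $m=\Theta((\log n)^{2-\beta})$. On $\{0,1\}^m$, let $g$ be 1 above the middle layer, 0 below it, and a uniformly random affine function over $\mathbb F_2$ on it. Values at distinct points are independent, so $\mathrm{dep}(g)\le2^{-m}$. Also $\lambda=\Theta(1/\sqrt m)$.

In the spirit of [14], split the variables into $O(\sqrt m)$ blocks of size at most $\sqrt m$, so that the variables in each block have the same coefficient. Then $g$ is monotone and depends only on the numbers of ones in the blocks. It is therefore the AND, over all rejected count vectors $(k_j)$, of the monotone DNF "some block $j$ has more than $k_j$ ones." This formula has size $2^{O(\sqrt m\log m)}$.

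With $\epsilon=2^{-(\log n)^\gamma}$ and $w=\lceil(8/\lambda)\ln(4/\epsilon)\rceil$, Lemma 4.1 gives depth-4 monotone formulas of size $2^{O(w\log m)}=n^{o(1)}$ and dependence at most $n^{o(1)}2^{-m}$. By Lemma 2.2, even $2^{m/4}$ queries of tolerance $2^{-m/4}$ do not suffice for accuracy $\frac12+\epsilon$.
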